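\documentclass[onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newcommand{\FF}{{\mathbb F}}
\newcommand{\ZF}{{\mathbb Z}_4}
\newcommand{\card}[1]{\lvert #1 \rvert}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{A short computer-free proof that there is \\ no binary linear $[1988,12,992]$ code}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Using character sums and a parity argument, we give a short, self-contained proof of the theorem of Kiermaier, Wassermann and Zwanzger that no binary linear $[1988,12,992]$ code exists. It needs neither code tables nor integer linear programming, and all its arithmetic can be done by hand. The same lemmas also recover their non-existence results for binary linear $[324,10,160]$, $[356,10,176]$, $[772,11,384]$, and $[836,11,416]$ codes.

The theorem is of interest because it shows that the Gray image of the extended dualized Kerdock code $\hat{\mathcal{K}}^*_6$ has a larger minimum distance than every binary linear code of the same length and size.
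\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{mong} the $\ZF$-linear codes found by Kiermaier and Zwanzger \cite{KZ} is the extended dualized Kerdock code $\hat{\mathcal{K}}^*_6$, which gives rise to a binary $(1988,2^{12},992)$ code. Kiermaier, Wassermann and Zwanzger \cite{KWZ} proved that linear codes cannot reach these parameters:
\begin{theorem}[\cite{KWZ}]\label{main}
Every binary linear code of length $1988$ and dimension $12$ has minimum distance less than $992$.
\end{theorem}
On the way, they obtained
\begin{theorem}[\cite{KWZ}]\label{byproduct}
None of the parameter sets $[324,10,160]$, $[356,10,176]$, $[772,11,384]$, $[836,11,416]$ is realized by a binary linear code.
\end{theorem}

The proof in \cite{KWZ}, which is the only earlier one known to us, examines the possible weights one at a time. Iterated residual codes and online code tables leave twelve nonzero weights. Seven of them are removed by separate arguments, which include the four cases of Theorem~\ref{byproduct}. For the last five, a computation of about three hours shows that an integer program in almost $2000$ variables is infeasible.

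In this note we prove Theorem~\ref{main} from first principles. Two applications of a cubic inequality for the column multiplicities of a generator matrix exclude all weights $\geq 1136$. The first two power moments then force nearly all weights to be close to $992$ or to $1136$, and a parity argument shows that too many are not. Theorem~\ref{byproduct} is not needed for this; we derive it afterwards in Section~\ref{sec:by}.

The ideas behind our lemmas have appeared before. The power moments are due to Pless \cite{Pless} and are also used in \cite{KWZ}. Inequality \eqref{single} and Lemma~\ref{cubic} are analogues of the Krein conditions for strongly regular graphs. For regular graphs, arguments of this kind were given by Ihringer \cite{Ihringer} and by Balla, R\"aty, Sudakov and Tomon \cite{BRST}; see also Balla \cite{Balla}. We use a version for codes which allows repeated columns. Lemma~\ref{parity} is a form of the known restrictions that Reed--Muller codes impose on weight distributions, see Brouwer \cite{Brouwer} and Simonis \cite{Simonis}. All three lemmas are proved below.

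\section{$\ZF$-linear codes}
We briefly recall the background, which is not used in the proofs. The Gray map replaces the symbols $0,1,2,3\in\ZF$ by the bit pairs $00$, $10$, $11$, $01$. It turns a submodule of $\ZF^n$ into a binary code of length $2n$, which need not be linear \cite{HKCSS}. This image is called \emph{better-than-linear} if its minimum distance exceeds that of all binary linear codes of the same length and size. By \cite[Th.~5]{KZ}, the image of $\hat{\mathcal{K}}^*_6\subseteq\ZF^{994}$ has $2^{12}$ words and minimum distance $992$. So Theorem~\ref{main} says precisely that this image is better-than-linear.

\section{Preliminaries}
Throughout this section, $C$ is a binary linear $[2d+4,k,\geq d]$ code, where $d$ is a positive integer, and $G$ is a generator matrix of $C$. Replacing a zero column by a nonzero one lowers no weight, so we may and do assume that $G$ has no zero column.

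For $x\in\FF_2^k$, define the \emph{excess}
\[
e(x)=w_{\rm Ham}(xG)-d .
\]
Then $e(0)=-d$, and $e(x)\geq 0$ for $x\neq 0$. For nonzero $p\in\FF_2^k$, let $u(p)$ be the number of columns of $G$ equal to $p$, and put $u(0)=-4$. Unless stated otherwise, sums run over $\FF_2^k$. We have
\begin{equation}\label{transform}
\sum_p (-1)^{p\cdot x}u(p)=(2d+4)-2w_{\rm Ham}(xG)-4=-2e(x),
\end{equation}
and hence, by the orthogonality of the characters $p\mapsto(-1)^{p\cdot x}$,
\begin{equation}\label{inverse}
u(p)=-2^{1-k}\sum_x(-1)^{p\cdot x}e(x).
\end{equation}
For a subspace $H$ of $\FF_2^k$ we set
\[
V_H=\sum_{p\in H}u(p)\bigl(u(p)-1\bigr),
\]
and we write $V$ in the case $H=\FF_2^k$. All terms are non-negative and the one at $p=0$ equals $20$, so $V_H\geq 20$.

\subsection{First and second moments}
\begin{lemma}\label{moments}
We have
\begin{equation}\label{pless}
\sum_{x\neq0}e(x)=2^{k+1}+d,\qquad \sum_{x\neq 0}e(x)^2\geq 2^{k-1}(d+10)-d^2,
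\end{equation}
and for every $a\neq0$,
\begin{equation}\label{single}
\bigl(2-2^{3-k}d\bigr)\,e(a)\leq\sum_p(-1)^{p\cdot a}u(p)\bigl(u(p)-1\bigr)\leq V .
\end{equation}
\end{lemma}
\begin{IEEEproof}
The equation in \eqref{pless} is \eqref{inverse} at $p=0$. Squaring \eqref{inverse} and using orthogonality and \eqref{transform}, we get for all $a$
\[
\sum_p(-1)^{p\cdot a}u(p)\bigl(u(p)-1\bigr)=2^{2-k}\sum_x e(x)e(x+a)+2e(a).
\]
For $a=0$ the left side is $V\geq20$, which gives the inequality in \eqref{pless}. For $a\neq0$, the terms $x=0$ and $x=a$ of the sum on the right both equal $-d\,e(a)$, and the others are non-negative. This gives \eqref{single}.
\end{IEEEproof}

\subsection{A cubic inequality}
\begin{lemma}\label{cubic}
Let $H$ be a subspace of $\FF_2^k$ and let $\rho$ be the mean value of $u$ on $H$. Then
\begin{equation}\label{cubicV}
\card{H}\,\rho(1-\rho)(1-2\rho)+3(1-\rho)V_H\leq120 .
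\end{equation}
In particular, if $\rho\leq1$, then
\begin{equation}\label{cubic20}
\card{H}\,\rho(1-\rho)(1-2\rho)\leq 60(1+\rho).
\end{equation}
\end{lemma}
\begin{IEEEproof}
On $H$, the terms of \eqref{inverse} with $x\in H^\perp$ are constant and the others have mean zero. Thus
\[
\rho-u(p)=2^{1-k}\sum_{x\notin H^\perp}(-1)^{p\cdot x}e(x)\qquad(p\in H).
\]
As $x=0$ does not occur, this is a combination of characters with non-negative coefficients, and so is its cube. The sum of a character over $H$ is $0$ or $\card{H}$. Therefore $\sum_{p\in H}(\rho-u(p))^3\geq0$. Now we sum the identity
\[
(\rho-u)^3=-u(u-1)(u-2)-3(1-\rho)u(u-1)-(1-3\rho+3\rho^2)u+\rho^3
\]
over $H$. The first term on the right is $120$ at $p=0$. Elsewhere it is at most $0$, since $u(p)$ is a non-negative integer. The second term sums to $-3(1-\rho)V_H$, and the last two together sum to $-\card{H}\rho(1-\rho)(1-2\rho)$. This proves \eqref{cubicV}, and $V_H\geq20$ gives \eqref{cubic20}.
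\end{IEEEproof}

\subsection{Divisibility}
Let $\Delta$ be the largest power of $2$ dividing all values of $e$, including $e(0)=-d$. Then the set
\[
T=\{x\in\FF_2^k \mid e(x)/\Delta\text{ is odd}\}
\]
is not empty.
\begin{lemma}\label{parity}
We have $\card{T}\geq 2^{k-1}/\Delta$.
\end{lemma}
\begin{IEEEproof}
Let $A$ be a largest affine subspace for which $\card{A\cap T}$ is odd; a single point of $T$ shows that there is one. Then $\sum_{x\in A}e(x)$ is an odd multiple of $\Delta$. If $\card{A}>1$, this sum is also a multiple of $\card{A}/2$, because each coordinate of $xG$ equals $1$ for none, half, or all of the $x\in A$. Hence $\card{A}\leq2\Delta$.

For each translate $A'\neq A$, the union $A\cup A'$ is a larger affine subspace, so it contains an even number of points of $T$. Thus $\card{A'\cap T}$ is odd. So $T$ meets all of the $2^k/\card{A}\geq 2^{k-1}/\Delta$ disjoint translates of $A$.
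\end{IEEEproof}

\section{Non-existence of a binary linear $[1988,12,\geq 992]$ code}
Suppose that Theorem~\ref{main} is false. Then the preceding section applies with $k=12$ and $d=992$.

\subsection{The weights $>1888$}
The mean of $u$ on $H=\FF_2^{12}$ is $\rho=1984/4096=31/64$. So \eqref{cubicV} reads
\[
\frac{1023}{32}+\frac{99}{64}\,V\leq120,
\]
and the integer $V$ is at most $56$. By \eqref{single}, $e(a)\leq16V\leq896$ for all $a\neq 0$.

\subsection{The weights from $1136$ to $1888$}
Suppose that $144\leq e(a)\leq896$, and put $t=(992-e(a))/16$, so that $6\leq t\leq53$. Adding \eqref{transform} for $x=0$ and $x=a$ shows that the sum of $u$ over the hyperplane $H=a^\perp$ is $992-e(a)$. Its mean is therefore $\rho=t/128$, and \eqref{cubic20}, multiplied by $512$, becomes
\[
t(128-t)(64-t)-240(128+t)\leq0 .
\]
The left side has second derivative $6t-384$, so it is concave on $[6,53]$. Its values at the two endpoints are $42456-32160>0$ and $43725-43440>0$. Hence it is positive on the whole interval, a contradiction.

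\subsection{The remaining weights}
We now know that $0\leq e(x)<144$ for all $x\neq0$. By \eqref{pless}, $\sum_{x\neq0}e(x)=9184$ and $\sum_{x\neq0}e(x)^2\geq1068032$. Consequently,
\begin{align}
\sum_{x\neq0}e(x)\bigl(144-e(x)\bigr)&\leq254464,\label{S144}\\
\sum_{x\neq0}e(x)\bigl(128-e(x)\bigr)&\leq107520.\label{S128}
\end{align}
Since $\Delta$ divides $992=32\cdot31$, we have $\Delta\leq32$.

If $\Delta\leq16$, then $0\notin T$ and $\Delta$ divides $144$. So each $x\in T$ satisfies $\Delta\leq e(x)\leq144-\Delta$ and contributes at least $\Delta(144-\Delta)\geq128\Delta$ to the sum in \eqref{S144}. No term of that sum is negative. By Lemma~\ref{parity}, it is at least $(2048/\Delta)\cdot128\Delta=262144$, a contradiction.

If $\Delta=32$, then $e(x)\in\{0,32,64,96,128\}$ for $x\neq0$, so no term of the sum in \eqref{S128} is negative. By Lemma~\ref{parity}, at least $63$ nonzero vectors have excess $32$ or $96$. Thus the sum is at least $63\cdot32\cdot96=193536$, again a contradiction.

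\bigskip
This completes the proof of Theorem~\ref{main}.

\section{Non-existence of the four shorter codes}\label{sec:by}
For completeness we also prove Theorem~\ref{byproduct}. Each of its parameter sets has the form $[2d+4,k,d]$. We use Lemma~\ref{cubic} with $H=\FF_2^k$ and $\rho=2d/2^k$.

\subsection{The lengths $324$, $772$, and $836$}
Here $\rho$ is $5/16$, $3/8$, and $13/32$, respectively. Inequality \eqref{cubic20} turns into the false statements $82.5\leq78.75$, $120\leq82.5$, and $92.625\leq84.375$.

\subsection{The length $356$}
Here $\rho=11/32$, and \eqref{cubicV} gives $V\leq24$. The left side of \eqref{single} is $\frac58e(a)$, so all excesses are at most $38$. From \eqref{pless} we get
\begin{equation}\label{S32}
\sum_{x\neq0}e(x)\bigl(32-e(x)\bigr)\leq32\cdot2224-64256=6912 .
\end{equation}
The negative terms of this sum come from the set $B=\{x\mid e(x)>32\}$.

If $B\neq\emptyset$, then $V>20$ by \eqref{single}, so there is a $p\neq 0$ with $u(p)\geq2$. When $p\cdot a=1$, the middle sum in \eqref{single} is at most $V-4\leq20$. Hence $B\subseteq p^\perp$. Adding \eqref{inverse} at $0$ and at $p$ gives $\sum_{x\in p^\perp}e(x)=256(4-u(p))\leq512$, and so $\sum_{x\in B}e(x)\leq512+176=688$. Thus, whether or not $B$ is empty, $\card{B}\leq20$, and $B$ contributes at least $-6\cdot688=-4128$ to the sum in \eqref{S32}.

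As $\Delta$ divides $176$, we have $\Delta\leq16$. Each nonzero $x\in T\setminus B$ contributes at least $\Delta(32-\Delta)$, and $\card{T}\geq512/\Delta$ by Lemma~\ref{parity}. For $\Delta\leq4$, the sum is therefore at least
\[
(512-20\Delta)(32-\Delta)-4128\geq432\cdot28-4128=7968 .
\]
For $\Delta=8$ and $\Delta=16$ the set $B$ is empty, and the sum is at least $64\cdot192=12288$ and $31\cdot256=7936$, respectively. Every case contradicts \eqref{S32}, and Theorem~\ref{byproduct} follows.

\bigskip
We leave open the question raised in \cite{KWZ} whether any later extended dualized Kerdock code has a better-than-linear Gray image.

\begin{thebibliography}{9}
\bibitem{KZ}
M.~Kiermaier and J.~Zwanzger, ``New ring-linear codes from dualization in projective Hjelmslev geometries,'' \emph{Des. Codes Cryptogr.}, vol.~66, pp.~39--55, 2013.

\bibitem{KWZ}
M.~Kiermaier, A.~Wassermann, and J.~Zwanzger, ``New upper bounds on binary linear codes and a $\ZF$-code with a better-than-linear Gray image,'' arXiv:1503.03394, 2015.

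\bibitem{Pless}
V.~Pless, ``Power moment identities on weight distributions in error correcting codes,'' \emph{Inform. Control}, vol.~6, pp.~147--152, 1963.

\bibitem{Ihringer}
F.~Ihringer, ``Approximately strongly regular graphs,'' \emph{Discrete Math.}, vol.~346, no.~3, 113299, 2023.

\bibitem{BRST}
I.~Balla, E.~R\"aty, B.~Sudakov, and I.~Tomon, ``Note on the second eigenvalue of regular graphs,'' arXiv:2311.07629, 2023.

\bibitem{Balla}
I.~Balla, ``Equiangular lines via matrix projection,'' arXiv:2110.15842, 2021.

\bibitem{Brouwer}
A.~E. Brouwer, ``The linear programming bound for binary linear codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~2, pp.~677--680, 1993.

\bibitem{Simonis}
J.~Simonis, ``Restrictions on the weight distribution of binary linear codes imposed by the structure of Reed--Muller codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, no.~1, pp.~194--196, 1994.

\bibitem{HKCSS}
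A.~R. Hammons, Jr., P.~V. Kumar, A.~R. Calderbank, N.~J.~A. Sloane, and P.~Sol\'e, ``The $\ZF$-linearity of Kerdock, Preparata, Goethals, and related codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, no.~2, pp.~301--319, 1994.
\end{thebibliography}

\end{document}
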